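\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\FC{\mathcal{F}}
\def\SC{\mathcal{S}}
\def\dist{\operatorname{dist}}
\def\med{\operatorname{med}}

\begin{document}

\title{A sharp criterion for the mean-field Skorohod problem of singular
control, with applications to harvesting games and particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the scalar Skorohod problem to which Hu, \O ksendal and Sulem reduce
the optimality conditions of singular mean-field control. The coefficients are
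Lipschitz and the barriers may be random. The barriers depend on the past of
the control with Lipschitz constant $\theta$, and on the current mean of the
state with slopes in $[-\beta,\alpha]$, where $0\le\alpha\le\beta$. We prove that
all such problems have a unique continuous square integrable solution if and only
if $\theta<1$ and
\[
\beta<\frac{\alpha}{k}+2\log\Big(1+\frac{\beta-\alpha}{2k}\Big),
\qquad k=\alpha+\frac{\theta\beta}{1-\theta},
\]
the last inequality being void when $k=0$. Their bound $\kappa<1/4$ becomes the
optimal bound $\kappa<1/2$, and the criterion extends far beyond the range of the
contraction method. We apply it to the variational inequalities of a game with
given adjoint processes, and to particle approximations.
\end{abstract}

\section{Introduction}

A manager who harvests a population, or adds capacity to a plant, often follows
a threshold rule. Nothing is done while the state lies inside an interval, and
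at the end points the least effort is used that keeps it there. In a large
system the thresholds are themselves moved by past actions and by the average
state. It is then no longer clear that the rule determines one, and only one,
evolution.

Hu, \O ksendal and Sulem (2014) \cite{HOS} meet this question in their study of
maximum principles for singular mean-field control. They pass from the
optimality conditions to the \emph{mean-field Skorohod problem}
\begin{equation}\label{hos}
\begin{cases}
dX(t)=b(t,X(t),Y(t),\xi(t))dt+\sigma(t,X(t),Y(t),\xi(t))dB(t)+d\xi(t),\\
l(t,X_t,Y_t,\xi_t)\le X(t)\le r(t,X_t,Y_t,\xi_t).
\end{cases}
\end{equation}
Here $Y(t)=F(X(t))$ is a mean-field term, $X_t$ is the path up to time $t$, and
$\xi$ acts only at the barriers. Their existence and uniqueness theorem
\cite[Theorem 4.1]{HOS} requires $l<r$ and a Lipschitz constant $\kappa<1/4$ for
the barriers as functions of the path of $(X,\xi)$. The mean-field term may move
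the barriers only through a time integral.

Related problems have mostly been solved under smallness conditions. Burdzy, Kang
and Ramanan (2009) \cite{BKR} construct the Skorohod map for given barriers.
S\l omi\'nski and Wojciechowski (2013) \cite{SW} treat stochastic equations with
barriers that may touch and may depend on the solution. For state-dependent
sweeping processes a Lipschitz constant below one is the usual hypothesis; see
Kunze and Monteiro Marques (1998) \cite{KM}. Backward equations with mean-field
barriers are solved in \cite{DEH,CHM,HMW} under restrictions on the Lipschitz
constants of the barriers, and \cite{BR} studies forward-backward systems. Baker,
Hambly and Jettkant (2025) \cite{BHJ} analyse reflected Brownian motions with a
positive feedback through their local times, which break down if the feedback is
too strong. For finitely many particles the contraction condition is that of
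Harrison and Reiman (1981) \cite{HR}. Large feedback can be handled for a single
linear barrier with \emph{constant} slope, where the reflection is normal in
suitable coordinates and the method of Tanaka (1979) \cite{T} applies. See Dupuis
and Ishii (1991) \cite{DI} for more general fixed polyhedra.

We determine exactly how much feedback the problem can bear when the slope is
allowed to vary. The criterion is the inequality in the abstract; Theorem
\ref{suff} shows that it is sufficient and Theorem \ref{nec} that it is necessary.
It improves \cite[Theorem 4.1]{HOS} in three ways.
\begin{itemize}
\item The bound $\kappa<1/4$ is replaced by $\kappa<1/2$, which is optimal, and the
barriers may touch.
\item The barriers may depend nonlinearly on the current mean. If this feedback is
negative and $\theta=0$, its Lipschitz constant is arbitrary.
\item If negative feedback of strength $\beta$ is combined with positive feedback
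of strength $\alpha\le\beta$, and $\theta=0$, the exact condition is
\begin{equation}\label{curve}
\alpha\big(2e^{(\beta-1)/2}-1\big)<\beta .
\end{equation}
Thus two rules that are each well posed can be ill posed together.
\end{itemize}
The first item, like the whole range $\theta+\beta<1$, needs only a careful
contraction argument and is close to the work just cited. Our main contribution
is the range $\theta+\beta\ge1$ and its exact boundary, which we have not seen
before.

The state is scalar throughout. Necessity refers to the class of all random
barriers with the given constants, and the main counterexamples use a uniform
random variable known at time $0$. We do not claim that \eqref{curve} is necessary
for deterministic barriers with nondegenerate noise. Our results concern the
solvability of the optimality conditions in Skorohod form, not their derivation.

Section 2 gives three examples. Section 3 states the problem and the criterion.
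Sufficiency is proved in Section 4 and necessity in Section 5. In Section 6 we
treat games, return to the harvesting examples, and study particle systems.

\section{Three motivating examples}

\subsection{Harvesting at a price that depends on the mean}

Take the harvested population of \cite[Section 2.1]{HOS},
\begin{equation}\label{harv}
dX(t)=b(t)E[X(t)]dt+\sigma(t)X(t)dB(t)-d\xi_1(t),
\end{equation}
with $b,\sigma$ bounded and predictable and $\xi_1$ nondecreasing. Let $h_1(x,y)$ be
the unit price and $p_1(t)$ a given shadow price. The variational inequalities
of \cite[Section 4]{HOS} require $h_1(X(t),E[X(t)])\le p_1(t)$, with equality
whenever harvesting takes place. For $h_1=x+\beta y$ this is reflection at the
upper barrier $p_1(t)-\beta E[X(t)]$. For no $\beta>0$ is this barrier covered by
\cite[Theorem 4.1]{HOS}.

\subsection{Two harvesters}

Add a second harvester, with effort $\xi_2$, shadow price $p_2$ and a price
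$h_2=x-\alpha y$ that falls when the resource is abundant. The barrier becomes
\begin{equation}\label{two}
r(t)=\min\big\{p_1(t)-\beta E[X(t)],\ p_2(t)+\alpha E[X(t)]\big\}.
\end{equation}
Its slope in the mean switches between $-\beta$ and $\alpha$, according to who is
active. One might expect $\alpha<1$ to be enough for uniqueness. Section 6.2 shows
that it is not.

\subsection{A barrier that follows the control}

Let $X=\psi+\xi$, $l(t)=\frac12(X(t)+\xi(t))$ and $r=l+1$. In the notation of
\cite{HOS} this has $\kappa=1/2$. Now $X-l=\psi/2$, whatever $\xi$ is. For
$\psi=1+B$ there is therefore no solution, and for $\psi=0$ every continuous
nondecreasing $\xi$ with $\xi(0)=0$ is a solution.

\section{The mean-field Skorohod problem}

\subsection{Problem statement}

We begin with the deterministic problem. Let $\psi$ and $l\le r$ be continuous
functions on $[0,T]$. We allow $l\equiv-\infty$ or $r\equiv+\infty$, and all
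conditions on an absent barrier are to be ignored. Write $(X,\xi)=\Gamma(\psi,l,r)$
if $X=\psi+\xi$, $l\le X\le r$, and for $s<t$
\begin{equation}\label{esp}
\xi(t)\ge\xi(s)\ \text{ if $X<r$ on }(s,t],\qquad
\xi(t)\le\xi(s)\ \text{ if $X>l$ on }(s,t].
\end{equation}
The value $s=0^-$ is included, with $\xi(0^-)=0$ and $(0^-,t]=[0,t]$, so an initial
push is possible.

By \cite[Theorem 2.6]{BKR} there is exactly one such pair. The explicit formula
given there shows that it is continuous on $[0,T]$ and nonanticipating, and that
$|\xi|\le\sup(l-\psi)^+\vee\sup(\psi-r)^+$. If $l<r$, then $\xi=\xi^+-\xi^-$ with
$\xi^\pm$ nondecreasing, $d\xi^+$ carried by $\{X=l\}$ and $d\xi^-$ carried by
$\{X=r\}$ \cite[Corollary 2.4]{BKR}. This is the notion of solution used in the
proof of \cite[Theorem 4.1]{HOS}.

Let $B$ be a Brownian motion on a filtered space $(\Omega,\FC,\{\FC_t\},P)$ with the
usual conditions, and let $\|\cdot\|$ be the norm of $L^2(P)$. For a process $Z$ put
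\[
Z^*_t=\sup_{s\le t}|Z(s)|,\qquad \langle Z\rangle_t=Z^*_t+\|Z^*_t\|.
\]
Let $\SC$ be the Banach space of continuous adapted processes with
$\|Z^*_T\|<\infty$.

The data are $X_0\in L^2(\FC_0)$ and four maps which assign to $(X,\xi)\in\SC^2$
progressive processes $b[X,\xi]$, $\sigma[X,\xi]$ and barriers
$l[X,\xi]\le r[X,\xi]$ in $\SC$. This notation allows dependence on $\omega$, on
paths and on laws. Put
\[
\Psi[X,\xi](t)=X_0+\int_0^tb[X,\xi](s)ds+\int_0^t\sigma[X,\xi](s)dB(s).
\]
The problem is to find $(X,\xi)\in\SC^2$ such that, almost surely,
\begin{equation}\label{prob}
(X,\xi)=\Gamma\big(\Psi[X,\xi],\,l[X,\xi],\,r[X,\xi]\big).
\end{equation}

Fix $0\le\alpha\le\beta$ and $\theta_1,\theta_2\ge0$, and put $\theta=\theta_1+\theta_2$.
For real $y$ let
\[
I(y)=\{cy:-\beta\le c\le\alpha\}.
\]
The prefix $\delta$ denotes the difference of a quantity at two pairs $(X,\xi)$ and
$(X',\xi')$. We assume that for some $L<\infty$ and any two pairs the following hold
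almost surely, for all $t$.
\begin{itemize}
\item[(H1)] $b[0,0],\sigma[0,0]\in L^2(dt\times P)$ and
$|\delta b(t)|+|\delta\sigma(t)|\le L(\langle\delta X\rangle_t+\langle\delta\xi\rangle_t)$.
\item[(H2)] For $\varphi=l$ and $\varphi=r$,
\begin{align*}
\dist\big(\delta\varphi(t),I(E[\delta X(t)])\big)
&\le\theta_1(\delta\xi)^*_t+\theta_2\|(\delta\xi)^*_t\|\\
&\quad+L\langle\delta X-\delta\xi\rangle_t
+L\int_0^t(\langle\delta X\rangle_s+\langle\delta\xi\rangle_s)ds .
\end{align*}
\end{itemize}
So $\theta_1$ measures feedback through the path and $\theta_2$ feedback through the
law, both of unknown sign. The slope in the current mean lies between $-\beta$ and
$\alpha$. No smallness is asked of the dependence on $X-\xi$.

\subsection{The criterion}

For $\theta<1$ define
\begin{equation}\label{const}
M=\frac{\beta}{1-\theta},\qquad \tau=\theta M,\qquad k=\alpha+\tau .
\end{equation}
Then $M=\beta+\tau\ge k$. When $k>0$ put
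\begin{equation}\label{Delta}
\Delta=\frac{\alpha}{k}+2\log\frac{M+k}{2k}-\beta .
\end{equation}
The criterion is
\begin{equation}\label{crit}
\theta<1,\qquad\text{and either }k=0\text{ or }\Delta>0 .
\end{equation}
It has three simple special cases:
\[
\begin{array}{ll}
\alpha=\beta:&\alpha+\theta<1,\\[2pt]
\theta=0:&\alpha(2e^{(\beta-1)/2}-1)<\beta\quad(\text{for }\beta>0),\\[2pt]
\alpha=0:&\theta(2e^{\beta/2}-1)<1 .
\end{array}
\]

\section{A sufficient condition for existence and uniqueness}

\begin{theorem}[Sufficiency]\label{suff}
Assume (H1), (H2) and \eqref{crit}. Then \eqref{prob} has a unique solution in $\SC^2$,
and it depends Lipschitz continuously on $X_0\in L^2$. If $l<r$, then $\xi$ has
finite variation.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Comparison of two reflected paths}

Let $(X,\xi)=\Gamma(\psi,l,r)$ and $(X',\xi')=\Gamma(\psi',l',r')$, and put
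\[
Z=\xi-\xi',\qquad D_l=(l-\psi)-(l'-\psi'),\qquad D_r=(r-\psi)-(r'-\psi').
\]
The following is a local form of the standard Lipschitz estimate for $\Gamma$.

\begin{lemma}\label{path}
If $D_l\le a$ and $D_r\le a$ on $(s,t]$, then $Z(t)\le a\vee Z(s)$. This includes
$s=0^-$.
\end{lemma}

\dproof
Suppose $Z(t)>a$. Let $s'$ be the last time in $[s,t]\cap[0,T]$ at which $Z\le a$,
and let $s'=s$ if there is none. On $(s',t]$ we have
\[
X-l=(X'-l')+Z-D_l>0,\qquad r'-X'=(r-X)+Z-D_r>0 .
\]
By \eqref{esp}, $\xi(t)\le\xi(s')$ and $\xi'(t)\ge\xi'(s')$. Hence
$Z(t)\le Z(s')\le a\vee Z(s)$.
\fproof

\subsection{The main estimate}

When $\beta>1$, a negative mean difference can create larger positive differences on
some paths. But creating them uses up the negative mean. We measure this effect at
every level $a$ through the convex functions $(\,\cdot\,-a)^+$.

\begin{proposition}\label{key}
Assume \eqref{crit}. Let the paths of Section 4.1 be random, on an arbitrary
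probability space, with $Z^*:=Z^*_T\in L^2$. Put $m(t)=E[Z(t)]$. Suppose that for some
random variable $e\ge0$ in $L^2$, almost surely,
\begin{equation}\label{hyp}
\dist\big(D_\varphi(t),I(m(t))\big)\le\theta_1Z^*+\theta_2\|Z^*\|+e,
\qquad t\in[0,T],\quad\varphi=l,r .
\end{equation}
Then $\|Z^*\|\le C\|e\|$, where $C$ depends only on $\alpha,\beta,\theta$.
\end{proposition}

\dproof
We may assume $k>0$ and $\Delta>0$. Indeed, if $\beta=0$ we replace $\alpha$ and $\beta$ by
the same small positive number. If $\beta>0$ and $k=0$, then $\alpha=\theta=0$, and we
replace $\alpha$ by a small positive number. In both cases \eqref{hyp} is preserved and
$\Delta>0$.

\medskip\noindent\emph{Step 1: reduction to the mean.}
Let $\mu=\sup_t|m(t)|$. Lemma \ref{path}, applied to $Z$ and to $-Z$, gives
\[
Z^*\le\beta\mu+\theta_1Z^*+\theta_2\|Z^*\|+e .
\]
Taking norms, we get
\begin{equation}\label{norm}
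\|Z^*\|\le M\mu+\frac{\|e\|}{1-\theta}.
\end{equation}
Put $e_1=\big(e+\theta_2\|e\|/(1-\theta)\big)/(1-\theta_1)$, so that
$\|e_1\|\le\|e\|/(1-\theta)$. Since $\beta+\theta_2M=(1-\theta_1)M$, the last two displays
and \eqref{hyp} give
\begin{equation}\label{red}
Z^*\le M\mu+e_1,\qquad \dist\big(D_\varphi(t),I(m(t))\big)\le\tau\mu+e_1 .
\end{equation}
By \eqref{norm} it suffices to deduce from \eqref{red} that
\begin{equation}\label{goal}
\mu\le\frac{\beta}{k\Delta}E[e_1].
\end{equation}
We may assume $\mu>0$. Dividing all paths and $e_1$ by $\mu$, we may assume $\mu=1$.

\medskip\noindent\emph{Step 2: an inequality between levels.}
Let $\varepsilon=E[e_1]$ and $W(t)=\operatorname{sign}(Z(t))(|Z(t)|-e_1)^+$. Then
$|W|\le M$ and $|E[W(t)]-m(t)|\le\varepsilon$. For $k\le a\le M$ define
\[
Q(a)=\sup_{t\le T}\max\big\{E[(W(t)-a)^+],\ E[(-W(t)-a)^+]\big\},
\qquad c=\varepsilon+k+Q(k).
\]
We have $Q(M)=0$. Also $|m(t)|\le c$ for all $t$, so $c\ge1$. We claim that for
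$k\le a<a'\le M$
\begin{equation}\label{level}
Q(a)\le\frac{a+k}{a'+k}\,Q(a')+\frac{a'-a}{a'+k}\Big(c-\frac{a-\tau}{\beta}\Big).
\end{equation}
The right side is nonnegative, because $a-\tau\le\beta$.

Fix $t$ and let $S=\{u\in[0,t]:\tau-\beta m(u)\ge a\}$. This set is deterministic, and it
is closed since $m$ is continuous. As $\alpha m+\tau\le k\le a$, \eqref{red} gives
$D_l,D_r\le a+e_1$ on $[0,t]\setminus S$. Note that $(W-a)^+=(Z-e_1-a)^+$.

If $S$ is empty, Lemma \ref{path} gives $(W(t)-a)^+=0$. Otherwise let $s=\max S$. By
Lemma \ref{path}, and then by convexity in $a$,
\[
(W(t)-a)^+\le(W(s)-a)^+
\le\frac{a+k}{a'+k}(W(s)-a')^++\frac{a'-a}{a'+k}(W(s)+k)^+ .
\]
Since $s\in S$,
\[
E[(W(s)+k)^+]=E[W(s)]+k+E[(-W(s)-k)^+]\le m(s)+c\le c-\frac{a-\tau}{\beta}.
\]
Thus $E[(W(t)-a)^+]$ is at most the right side of \eqref{level}. Exchanging the two
solutions gives the same bound for $-W$, and \eqref{level} follows.

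\medskip\noindent\emph{Step 3: integration over the levels.}
Divide \eqref{level} by $a+k$, sum over a partition of $[k,M]$, and let the mesh tend to
zero. With $c'=c+(k+\tau)/\beta$ we obtain
\[
\frac{Q(k)}{2k}\le\int_k^M\frac{c'-(a+k)/\beta}{(a+k)^2}\,da
=\frac{c'}{2k}-\frac{c'}{M+k}-\frac1\beta\log\frac{M+k}{2k}.
\]
This is also true if $k=M$. Since $c\ge1$, we have $c'\ge(M+k)/\beta$. Moreover
$c'-Q(k)=\varepsilon+k+(k+\tau)/\beta$. Multiplying by $2\beta$, we find
\[
2+2\log\frac{M+k}{2k}\le\frac{\beta\varepsilon}{k}+\beta+1+\frac{\tau}{k}.
\]
As $\tau/k=1-\alpha/k$, this says $\Delta\le\beta\varepsilon/k$, which is \eqref{goal}.
\fproof

\subsection{Stability and existence}

In place of a Picard iteration we use the method of continuation, familiar from
forward-backward equations \cite{HP}. For $\gamma\in[0,1]$ and
$\pi=(\psi_0,l_0,r_0)\in\SC^3$ consider
\begin{equation}\label{pert}
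(X,\xi)=\Gamma\big(\psi_0+\gamma\Psi,\ l_0+\gamma l,\ (l_0+\gamma l)\vee(r_0+\gamma r)\big),
\end{equation}
where $\Psi,l,r$ are evaluated at $(X,\xi)$. An absent barrier stays absent. The
maximum keeps the barriers ordered. Problem \eqref{prob} is the case $\gamma=1$, $\pi=0$.

\begin{lemma}\label{stab}
Assume (H1), (H2) and \eqref{crit}. Two solutions in $\SC^2$ of \eqref{pert}, with the
same $\gamma$ and with perturbations $\pi,\pi'$, satisfy
\[
\|(\delta X)^*_T\|+\|(\delta\xi)^*_T\|\le C\|\pi-\pi'\|_{\SC^3},
\]
where $C$ depends only on $\alpha,\beta,\theta,L,T$.
\end{lemma}

\dproof
Put $\psi=X-\xi$ and $g(t)=\|(\delta X)^*_t\|^2+\|(\delta\xi)^*_t\|^2$. The values of
$\delta\varphi(t)$ allowed by (H2) form an interval containing $0$. So (H2) survives
multiplication by $\gamma$. It also survives the maximum, because an increment of a
maximum lies between the increments of its two terms.

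Since $E[\delta X]=m+E[\delta\psi]$, condition \eqref{hyp} therefore holds on the time
interval $[0,t]$ with
\[
e=(\delta l_0)^*_T+(\delta r_0)^*_T+(L+\beta+1)\langle\delta\psi\rangle_t
+L\int_0^t(\langle\delta X\rangle_s+\langle\delta\xi\rangle_s)ds .
\]
Proposition \ref{key} gives $\|(\delta\xi)^*_t\|\le C\|e\|$. By (H1) and Doob's inequality,
\[
\|(\delta\psi)^*_t\|^2\le C\|\pi-\pi'\|_{\SC^3}^2+C\int_0^tg(s)ds .
\]
Hence $g(t)\le C\|\pi-\pi'\|_{\SC^3}^2+C\int_0^tg(s)ds$, and Gronwall's lemma applies.
\fproof

\noindent Proof of Theorem \ref{suff}. \quad
Uniqueness follows from Lemma \ref{stab}. So does the dependence on $X_0$, since a
change of $X_0$ is a perturbation $\psi_0$.

For $\gamma=0$, problem \eqref{pert} is solvable for every $\pi$ by Section 3.1. Suppose
this is so for some $\gamma$, and call the solution $R_\gamma(\pi)$. A pair solves
\eqref{pert} with parameter $\gamma+\eta$ if and only if it is a fixed point of
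\[
(X,\xi)\longmapsto R_\gamma\big(\pi+\eta\,(\Psi,l,r)[X,\xi]\big).
\]
By (H1) and (H2), the map $(\Psi,l,r)$ is Lipschitz from $\SC^2$ to $\SC^3$. By Lemma
\ref{stab}, the displayed map is then a contraction for $0\le\eta\le\eta_0$, with
$\eta_0>0$ independent of $\gamma$ and $\pi$. We reach $\gamma=1$ in finitely many steps.
The last assertion was recalled in Section 3.1.
\fproof

\begin{corollary}\label{half}
In \eqref{hos}, let $F$ be Lipschitz on $L^2(P)$. Let $b,\sigma$ be uniformly Lipschitz in
$(x,y,\xi)$ and square integrable at the origin. Let $l\le r$ be deterministic
functionals, continuous in $t$, such that for $\varphi=l,r$
\[
|\delta\varphi(t)|\le\kappa\,(|\delta X|+|\delta\xi|)^*_t
+L\int_0^t(|\delta X|+|\delta Y|+|\delta\xi|)^*_s\,ds .
\]
If $\kappa<1/2$, there is a unique solution in $\SC^2$. For $\kappa=1/2$, existence and
uniqueness can each fail.
\end{corollary}

\dproof
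Since $|\delta X|\le|\delta\xi|+|\delta X-\delta\xi|$, (H2) holds with $\theta_1=2\kappa$ and
$\alpha=\beta=\theta_2=0$. The counterexamples are in Section 2.3.
\fproof

The Lipschitz property of $F$, the integrability and the continuity in $t$ are also
used, tacitly, in the proof of \cite[Theorem 4.1]{HOS}.

\section{Necessity of the condition}

In this section $\FC_0$ carries a random variable $U$ that is uniform on $[0,1]$. We
take $b=0$ and $\Psi=\psi:=x_0+\sigma_0B$, with arbitrary constants $x_0,\sigma_0$. There is
no upper barrier.

\begin{theorem}[Necessity]\label{nec}
\begin{itemize}
\item[(a)] If \eqref{crit} fails, there is a barrier $l$ satisfying (H2) for which
\eqref{prob} has two different solutions in $\SC^2$.
\item[(b)] Let $0<\alpha\le\beta$ and $\alpha(2e^{(\beta-1)/2}-1)>\beta$. Then there are
$g_1,g_2\in\SC$ for which \eqref{prob} has two different solutions with the barrier
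\[
l(t)=\max\big\{g_1(t)-\beta E[X(t)],\ g_2(t)+\alpha E[X(t)]\big\}.
\]
\end{itemize}
\end{theorem}

We first construct the difference of the two solutions, and then a barrier that
produces it. The difference grows out of zero through cycles that accumulate at time
$0$. This general scheme is known from counterexamples for the Skorohod problem in an
orthant; see Bernard and El Kharroubi (1991) \cite{BE}. The cycle used here comes from
the case of equality in Proposition \ref{key}.

\subsection{The extremal cycle}

Suppose that $\theta<1$, $k>0$ and $\Delta=0$. Define
\[
v(s)=\max\{(M+k)e^{-\beta s}-k,\ k\},\qquad G(y)=\max\{\alpha y,-\beta y\}+\tau .
\]
We say that a continuous function of finite variation \emph{increases only} on a set if
its positive variation is carried by that set.

\begin{lemma}\label{cycle}
There is a constant $C$ with the following property. Let $N$ be a positive integer and
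$0<q<1$, with $\varepsilon=1/N+1-q$ sufficiently small. Then there is a Borel function
$z:[0,1]^2\to[-M,M]$ such that each $z(\cdot,s)$ is continuous with variation at most
$6M$, and:
\begin{itemize}
\item[(i)] $z(0,s)=-qv(1-s)$ and $z(1,s)=v(s)$;
\item[(ii)] if $s\le1/2$, then $z(\cdot,s)$ takes the value $M$;
\item[(iii)] with $\bar z(u)=\int_0^1z(u,s)ds$, and for either sign, $\pm z(\cdot,s)$
increases only where $\pm z\le(1+C\varepsilon)G(\pm\bar z)$.
\end{itemize}
\end{lemma}

\dproof
From $\Delta=0$ and $\log(1+u)\le u$ we get $\beta\le\beta/k$, so $\alpha\le k\le1$. The
function $v$ decreases from $v(0)=M$ and reaches $k$ at
\[
s_0=\frac1\beta\log\frac{M+k}{2k}=\frac12\Big(1-\frac{\alpha}{k\beta}\Big)\le\frac12 .
\]
For $s\le s_0$ we have $\int_0^s(v+k)=(M-v(s))/\beta$. In particular
\[
\int_0^1v(s)ds=\frac{M-k}{\beta}+k(1-2s_0)=\frac{\beta-\alpha}{\beta}+\frac\alpha\beta=1 .
\]
Think of $u$ as time and of $s$ as the label of a particle. We start from $-qv(1-s)$,
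which equals $-qk$ for $s\le1/2$, and perform three phases. Particles that are not
mentioned stay at rest.

\medskip\noindent\emph{Phase 1.}
Cut $[0,1/2]$ into $N$ equal blocks. One block after another, the particles move
linearly from $-qk$ up to $M$ and back. This gives (ii). Throughout,
$\bar z=-1+O(\varepsilon)$. Hence $G(\bar z)=M+O(\varepsilon)$ and $G(-\bar z)=k+O(\varepsilon)$,
while the moving particles lie in $[-k,M]$. As $M\ge k>0$, (iii) holds.

\medskip\noindent\emph{Phase 2.}
Cut $[0,s_0]$ into $N$ equal blocks. In increasing order of the blocks, the particles
move linearly from $-qk$ up to $v(s)$. While particle $s$ is moving,
\[
\bar z=-1+\int_0^s(v+k)+O(\varepsilon)=\frac{\tau-v(s)}{\beta}+O(\varepsilon).
\]
So $G(\bar z)\ge v(s)-O(\varepsilon)$. As $v\ge k>0$, (iii) holds.

\medskip\noindent\emph{Phase 3.}
For $s>s_0$ put $z=\max\{-qv(1-s),w\}$, where $w$ increases linearly from $-M$ to $k$. A
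moving particle has the value $w$. If $w\le0$, then (iii) holds because $G\ge0$. If
$w\ge0$, all labels $s>s_0$ have the value $w$, so $\bar z=1-(1-s_0)(k-w)$ and
\[
G(\bar z)\ge\alpha\bar z+\tau=k-\alpha(1-s_0)(k-w)\ge w .
\]
At the end $z=v(s)$ for all $s$. A particle travels at most $4M$ in Phase 1 and at most
$2M$ afterwards.
\fproof

\subsection{Construction of two solutions}

\noindent Proof of Theorem \ref{nec}. \quad
If $\theta\ge1$, take $l=\psi+(\theta_1\xi+\theta_2E[\xi])/\theta$. Then (H2) holds, and every
deterministic continuous nondecreasing $\xi$ with $\xi(0)=0$ gives a solution.

Now let $\theta<1$, $k>0$ and $\Delta\le0$. In case (b) we take $\theta=0$, and then
$\Delta<0$. The quantity $\Delta+\beta$ is positive, and it does not change when $\alpha$ and
$\beta$ are multiplied by the same factor. So there is $\rho\in(0,1]$ such that
$(\rho\alpha,\rho\beta)$ has $\Delta=0$, and $\rho<1$ in case (b). We use Lemma \ref{cycle} for
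these reduced slopes, and $M,\tau$ now refer to them. Keep the original slopes in
\[
H(y)=\max\{\alpha y,-\beta y\}.
\]
For $V\in\SC$ define
\[
A^+[V](t)=
\begin{cases}
H(E[V(t)])+\theta_1V^*_t+\theta_2\|V^*_t\|+\int_0^tV^*_sds&\text{in case (a)},\\
H(E[V(t)])&\text{in case (b)},
\end{cases}
\]
and $A^-[V]=-A^+[-V]$. Note that $A^-\le0\le A^+$.

\medskip\noindent\emph{Step 1: the difference.}
We construct a nonzero $Z\in\SC$, with $Z(0)=0$ and uniformly bounded variation, such
that
\begin{equation}\label{legal}
Z\text{ increases only where }Z\le A^+[Z],\qquad
Z\text{ decreases only where }Z\ge A^-[Z].
\end{equation}
Let $t_n=T/\sqrt n$. Let $U_n=U$ for even $n$ and $U_n=1-U$ for odd $n$. Given a positive,
decreasing, summable sequence $a_n$ and integers $N_n$, let $z_n$ and $\varepsilon_n$ be as in
Lemma \ref{cycle} with $N=N_n$ and $q=a_{n+1}/a_n$. For $n\ge n_0$ put
\[
Z(t)=(-1)^na_n\,z_n\Big(\frac{t-t_{n+1}}{t_n-t_{n+1}},\,U_n\Big),
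\qquad t_{n+1}\le t\le t_n .
\]
Let $Z(0)=0$ and keep $Z$ constant after $t_{n_0}$. By (i), $Z$ is continuous and nonzero.
Its variation is at most $6M\sum a_n$. By (iii), on $[t_{n+1},t_n]$ the process $\pm Z$
increases only where
\begin{equation}\label{almost}
\pm Z\le(1+C\varepsilon_n)\big(\rho H(\pm E[Z])+\tau a_n\big).
\end{equation}

In case (b) we have $\tau=0$. Take $a_n=q^n$ and $N_n=N$, with $\varepsilon$ so small that the
lemma applies and $(1+C\varepsilon)\rho\le1$. Then \eqref{almost} gives \eqref{legal}.

In case (a) take $a_n=n^{-2}$ and $N_n=n$, so that $\varepsilon_n=O(1/n)$. The right side of
\eqref{almost} is then at most
\[
H(\pm E[Z])+\tau a_{n+2}+O(n^{-3}).
\]
One of $U_{n+1},U_{n+2}$ is at most $1/2$. So (ii) gives $Z^*_t\ge Ma_{n+2}$ for
$t\ge t_{n+1}$, on every path. For such $t$,
\[
\theta_1Z^*_t+\theta_2\|Z^*_t\|\ge\tau a_{n+2},\qquad
\int_0^tZ^*_sds\ge(t_{n+1}-t_{4n})Ma_{4n+1}\ge c\,n^{-5/2},
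\]
with a constant $c>0$. Thus \eqref{legal} holds if $n_0$ is large.

\medskip\noindent\emph{Step 2: two reflected paths.}
Let $\xi^1$ and $\xi^0$ be the positive and negative variations of $Z$, so that
$Z=\xi^1-\xi^0$. Put $X^j=\psi+\xi^j$ and
\[
l^0=X^0-(A^-[Z]-Z)^+,\qquad l^1=X^1-(Z-A^+[Z])^+ .
\]
By \eqref{legal}, $(X^j,\xi^j)=\Gamma(\psi,l^j,+\infty)$ for $j=0,1$. Moreover
\begin{equation}\label{med}
l^1-l^0=\med\big(A^-[Z],\,Z,\,A^+[Z]\big),
\end{equation}
where $\med$ is the middle one of three numbers. It remains to find a barrier of the
required kind with $l[X^j,\xi^j]=l^j$.

\medskip\noindent\emph{Step 3: the barrier.}
In case (a) put
\[
l[X,\xi]=l^0+\med\big(A^-[\xi-\xi^0],\,Z,\,A^+[\xi-\xi^0]\big).
\]
It takes the required values, by \eqref{med} and $A^\pm[0]=0$. Since $A^+$ is subadditive,
the increments of all three arguments of the median lie between $A^-[\delta\xi]$ and
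$A^+[\delta\xi]$. Hence so does $\delta l$. This gives (H2), because
$|E[\delta X(t)]-E[\delta\xi(t)]|\le\langle\delta X-\delta\xi\rangle_t$.

In case (b) put $y^j=E[X^j]$ and
\[
g_1=\min_{j=0,1}(l^j+\beta y^j),\qquad g_2=\min_{j=0,1}(l^j-\alpha y^j).
\]
By \eqref{med}, $l^1-l^0\in I(y^1-y^0)$. So the first minimum is attained at the index with
the smaller $y^j$, and the second at the index with the larger $y^j$. It follows that
$\max\{g_1-\beta y^j,\ g_2+\alpha y^j\}=l^j$ for both $j$.
\fproof

\begin{remark}\rm
Nothing is lost by assuming $\alpha\le\beta$. If $\alpha>\beta\ge0$, enlarge $\beta$ to $\alpha$;
Theorem \ref{suff} then applies when $\alpha+\theta<1$. If $\alpha+\theta\ge1$, uniqueness fails for
$l=\psi+(\theta_1\xi+(\theta_2+\alpha)E[\xi])/(\alpha+\theta)$, as at the start of the proof above.
\end{remark}

\section{Applications}

\subsection{The variational inequalities of a game}

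Let finitely many players act on one state:
\begin{equation}\label{game}
dX(t)=b(t,X(t),Y(t))dt+\sigma(t,X(t),Y(t))dB(t)+\sum_i\lambda_i\,d\xi_i(t),
\qquad X(0^-)=X_0 .
\end{equation}
Here $Y(t)=E[X(t)]$, the $\lambda_i$ are nonzero constants, and (H1) holds. Each $\xi_i$ is
adapted, nondecreasing and continuous on $[0,T]$, with $\xi_i(0)\ge\xi_i(0^-)=0$.

Under full information, variational inequalities of the kind found in
\cite[Sections 4 and 5]{HOS} read
\begin{equation}\label{vi}
\Phi_i(t,X(t),Y(t))\le0,\qquad \Phi_i(t,X(t),Y(t))\,d\xi_i(t)=0,
\end{equation}
where $\Phi_i=\lambda_ip_i(t)+h_i(t,x,y)$. We regard the adjoint processes $p_i$ as given.
Assume that $\Phi_i$ is adapted, continuous in $(t,x,y)$ and $C^1$ in $(x,y)$, that
$\Phi_i(\cdot,0,0)\in\SC$, and that for some $c_0>0$
\[
\lambda_i\partial_x\Phi_i\le-c_0,\qquad
-\beta\le-\frac{\partial_y\Phi_i}{\partial_x\Phi_i}\le\alpha .
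\]
Let $x_i(t,y)$ be the zero of $\Phi_i(t,\cdot,y)$, and put
\[
l=\max_{\lambda_i>0}x_i,\qquad r=\min_{\lambda_i<0}x_i .
\]
A barrier is absent if its index set is empty.

\begin{theorem}\label{games}
In this setting suppose that $l<r$, $0\le\alpha\le\beta$, and \eqref{curve} holds. Then
\eqref{game}--\eqref{vi} has a solution with $X\in\SC$. The state $X$ and the total action
$\sum_i\lambda_i\xi_i$ are unique.
\end{theorem}

\dproof
By the implicit function theorem each $x_i$ has slope in $[-\beta,\alpha]$ as a function of
$y$. Also $x_i(\cdot,0)\in\SC$. So $l$ and $r$ satisfy (H2) with $\theta=0$.

The inequalities in \eqref{vi} say that $l\le X\le r$. Under \eqref{vi}, a player with
$\lambda_i>0$ acts only when $X=l$, and one with $\lambda_i<0$ only when $X=r$. Hence
$(X,\sum_i\lambda_i\xi_i)$ solves \eqref{prob}, and uniqueness follows from Theorem
\ref{suff}.

Conversely, let $(X,\xi^+-\xi^-)$ solve \eqref{prob}. At each time assign $d\xi^+$ to the first
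player who attains the maximum in $l$, and $d\xi^-$ to the first who attains the minimum in
$r$. Dividing by $|\lambda_i|$ gives a solution of \eqref{game}--\eqref{vi}.
\fproof

\subsection{Return to the harvesting problems}

Let $p_1,p_2\in\SC$. By Theorem \ref{games}, the rule of Section 2.1 determines a unique
population process for every $\beta>0$. The same is true for any $C^1$ price with
$\partial_xh_1\ge c_0>0$ and $0\le\partial_yh_1\le\beta\,\partial_xh_1$. The second harvester of
Section 2.2, acting alone, gives a unique process whenever $\alpha<1$.

When both act and $\alpha\le\beta$, the process is unique under \eqref{curve}. Under the strict
reverse inequality, apply Theorem \ref{nec}(b) with $\sigma_0=0$ and change the sign of the
state. This gives shadow prices for which the barrier \eqref{two} produces two different
population processes, already with $b=\sigma=0$ in \eqref{harv}. For example, if $\beta=3$ the
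critical value of $\alpha$ is $3/(2e-1)\approx0.676$.

\subsection{Large populations}

Let $b,\sigma$ and $l\le r$ be deterministic Borel functionals of $t$ and three continuous
paths $(x,y,\xi)$. Assume that $l,r$ are continuous in $t$ and that $b,\sigma$ are square
integrable in $t$ at the zero paths. With $d_t=(\delta x)^*_t+(\delta y)^*_t+(\delta\xi)^*_t$,
assume that $|\delta b(t)|+|\delta\sigma(t)|\le Ld_t$ and that, for $\varphi=l,r$,
\begin{equation}\label{H2p}
\dist\big(\delta\varphi(t),I(\delta y(t))\big)\le\theta_1(\delta\xi)^*_t+\theta_2(\delta y)^*_t
+L(\delta x-\delta\xi)^*_t+L\int_0^td_s\,ds .
\end{equation}
If $y=E[X]$, then $(\delta y)^*_t\le\|(\delta\xi)^*_t\|+\|(\delta X-\delta\xi)^*_t\|$. So (H1) and (H2)
hold.

Let $(X_0^i,B^i)$ be independent copies of $(X_0,B)$. Under \eqref{crit}, let $(X^i,\xi^i)$ be
the corresponding independent copies of the solution $(X,\xi)$. In the $n$-particle system,
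$(X^{i,n},\xi^{i,n})$ solves the same reflected equation, driven by $(X^i_0,B^i)$, with
$y=\frac1n\sum_jX^{j,n}$.

\begin{theorem}
In this setting assume \eqref{crit}. For every $n$ the particle system has a unique solution
in $\SC^{2n}$, and
\[
\frac1n\sum_{i=1}^n\Big(\|(X^{i,n}-X^i)^*_T\|^2+\|(\xi^{i,n}-\xi^i)^*_T\|^2\Big)
\le C\,\Big\|\Big(\frac1n\sum_{i=1}^nX^i-E[X]\Big)^*_T\Big\|^2,
\]
with $C$ independent of $n$. The right side tends to $0$. It is $O(1/n)$ if the total
variation of $\xi$ is square integrable, in particular if one barrier is absent.
\end{theorem}

\dproof
Perturb each particle as in \eqref{pert}, and compare two solutions. For fixed $\omega$,
regard the index $i$ as a uniform random variable on $\{1,\dots,n\}$. On this finite
probability space the empirical mean is the expectation. So \eqref{H2p} gives \eqref{hyp} as
in the proof of Lemma \ref{stab}, with empirical norms in place of $\|\cdot\|$.

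Apply Proposition \ref{key}, square, and integrate over $\omega$. The inequalities of Doob and
Gronwall then give Lemma \ref{stab} for the particle system, in the norm
$(\frac1n\sum_i\|(V^i)^*_T\|^2)^{1/2}$ and with a constant independent of $n$. Existence and
uniqueness follow by the continuation argument of Theorem \ref{suff}.

Next we use the standard coupling \cite{Sz}. Let $\bar Y=\frac1n\sum_iX^i$. The copies
$(X^i,\xi^i)$ solve the perturbed particle system with $\gamma=1$, where the perturbations are
the differences between the values of $\Psi,l,r$ at $y=E[X]$ and at $y=\bar Y$. These have norm
at most $C\|(\bar Y-E[X])^*_T\|$, which proves the estimate. The right side tends to zero by the
$L^2$ law of large numbers in $C[0,T]$.

For the rate, write $X=\Psi+\xi^+-\xi^-$, with $\xi^\pm$ the positive and negative variations.
The centred empirical mean of $\Psi$ has squared norm $O(1/n)$, by independence and Doob's
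inequality. The functions $\omega\mapsto\xi^+(t,\omega)$, $t\le T$, have nested subgraphs. They
therefore form a VC-subgraph class, which is separable by continuity and has the square
integrable envelope $\xi^+(T)$. For such a class the supremum of the centred empirical mean has
$L^2$ norm at most $Cn^{-1/2}\|\xi^+(T)\|$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. The same applies
to $\xi^-$.
\fproof

\end{document}
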